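# Conditional Volume Optimality in Polynomial Time for High-Dimensional Conformal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees on the volume of conformal regression sets usually assume an accurate estimate of the conditional distribution, or an exact solution of a non-convex problem. We give a method that needs neither. For an arbitrary distribution on $\mathbb R^d\times\mathbb R$, it runs in time polynomial in $d$ and has finite-sample coverage $1-\alpha$. At all but an $\varepsilon$ fraction of test points, its output is no larger than a competing union of $k$ intervals with unknown linear endpoints. There is no approximation factor. The competitor must have conditional coverage $1-\alpha+\varepsilon$, give each interval constant probability, and vary in total length by at most a constant factor. If the conditional highest-density regions have this form, the method also has approximate conditional coverage. Assuming subexponential hardness of Learning with Errors, the competitor's conditional coverage cannot be weakened to marginal coverage, and neither of the other two requirements can be dropped.

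## 1 Introduction

A conformal method takes i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ and produces sets $\widehat C(x)$ such that a new pair $(X,Y)$ satisfies
$$\mathbb P\big(Y\in\widehat C(X)\big)\ge 1-\alpha, \tag{1}$$
whatever the distribution (Vovk et al., 2005). Such sets are useful only if they are small.

Gao, Shan, Srinivas and Vijayaraghavan (2025a) showed that no distribution-free method matches the volume of the best measurable set. They also showed that, without covariates, a dynamic program matches the best union of $k$ intervals. For regression they proposed *conditional restricted volume optimality*: with high probability,
$$\mathrm{vol}\big(\widehat C(X)\big)\le \mathrm{OPT}_k\big(F(\cdot\mid X),\,1-\alpha+\varepsilon\big). \tag{2}$$
Here $F(\cdot\mid x)$ is the conditional law of $Y$, and $\mathrm{OPT}_k(F,\beta)$ is the least volume of $k$ intervals with $F$-probability at least $\beta$.

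Their proof of (2) assumes an estimator of $F(\cdot\mid x)$ that is accurate on all unions of $k$ intervals. Earlier results likewise start from an estimated conditional CDF or density (Chernozhukov et al., 2021; Izbicki et al., 2022). In high dimension, this assumption contains most of the difficulty. It also restricts the distribution, whereas the purpose of structured prediction sets was to restrict only the sets. One can instead minimize volume directly over a parametric family (Kiyani et al., 2024; Le Bars and Humbert, 2025; Braun et al., 2026), but this is a non-convex problem.

**Question:** *Suppose there are small, conditionally valid prediction sets whose endpoints are linear in a high-dimensional covariate. Can a polynomial-time conformal method match their volume point by point, knowing nothing else about the distribution?*

Linear quantile regression does not answer this. The endpoints of a small set need not be quantiles of a fixed level, because probability can move between the intervals and the gaps as $x$ changes.

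### 1.1 Our Results

**A Computational Impossibility Result.** Bounded VC dimension does not suffice once running time matters. Under a standard cryptographic assumption, a single linear interval of length $d^{-\omega(1)}$ can have marginal coverage $1-o(1)$ while efficient methods do no better than ignoring the data. This holds whatever the shape of their output (Theorem 2.3).

**Conditional Volume Optimality in Polynomial Time.** Against conditionally valid competitors, the answer to the question is yes, under two regularity conditions on the competitor (Theorem 3.6). Theorem 2.3 shows that neither condition can be removed. Our sets have marginal coverage, and coverage on any supplied list of groups that are not too small. When the optimal sets are themselves such a competitor, we obtain (2) with no estimator of $F$. If they are highest-density regions, approximate conditional coverage follows too (Corollary 3.7). To our knowledge, the result is new even for $k=1$.

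**Gauss Quadrature of Pseudo-Moments.** We search over moments of the unknown coefficients. With arbitrary covariates, these moments may say nothing about where an endpoint lies. We show that at each $x$ one of two things happens. If the Gauss quadrature nodes of the endpoint are spread out, a reweighting of the data refutes the moments. If the nodes lie in a few short windows, however far apart, moments of constant degree determine a good prediction set.

### 1.2 Paper Organization

Section 2 defines the competitors and states the impossibility result. Section 3 gives the algorithm and its guarantees. Appendix A discusses related work, and Appendix B contains all proofs.

## 2 Linear Prediction Sets

### 2.1 Problem Setting

Let $(X,Y)\sim P$ on $\mathbb R^d\times\mathbb R$. The vector $X$ may consist of any fixed features, and its first coordinate is $1$. We assume $\|X\|_\infty,|Y|\le 2^B$. Running times will be polynomial in $B$, so this is a convention on bit length. Time means bit operations, except that drawing a uniform random variable and comparing two real numbers, as needed for the final randomized sets, each count as one step.

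A *linear system* of $k$ intervals and its length are
$$C(x)=\bigcup_{j=1}^k\big[a_j\cdot x,\ (a_j+u_j)\cdot x\big],\qquad \mathrm{len}_C(x)=\sum_{j=1}^k u_j\cdot x,$$
where $\|a_j\|_\infty,\|u_j\|_\infty\le 2^B$ and $u_j\cdot X\ge0$ almost surely. For disjoint intervals, the length is the volume.

**Definition 2.1.** A linear system is *$(\beta,\mu,\kappa)$-admissible* if the following hold almost surely.

1. *Conditional validity:* $\mathbb P(Y\in C(X)\mid X)\ge\beta$.
2. *No idle interval:* each of the $k$ intervals has conditional probability at least $\mu$.
3. *Bounded heteroscedasticity:* $v_0\le \mathrm{len}_C(X)\le\kappa v_0$ for some constant $v_0\in[2^{-B},2^B]$.

For $k=1$, the first condition implies the second with $\mu=\beta$. The scale $v_0$ is unknown and may be exponentially smaller than the range of $Y$. The law of $X$ is arbitrary. The law of $Y$ given $X=x$ may have atoms and need not be continuous in $x$.

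### 2.2 Impossibility of Efficient Volume Optimality in General

We use the following form of the Learning with Errors (LWE) assumption (Regev, 2009).

**Assumption 2.2.** Let $\ell=\lceil 3\log_2M\rceil$ and $Q=2^\ell$, and draw a uniform secret $\mathbf s\in\mathbb Z_Q^M$. An LWE pair is $(\mathbf a,\langle \mathbf a,\mathbf s\rangle+e \bmod Q)$, where $\mathbf a$ is uniform and $e$ is a rounded Gaussian of standard deviation $M$. For some $c_0>1/2$, every algorithm running in time $2^{M^{c_0}}$ has advantage $o(1)$ in distinguishing independent LWE pairs from uniform pairs.

**Theorem 2.3.** *Suppose Assumption 2.2 holds, and fix $c\in(0,1)$. Let $\widehat C$ be a randomized method that reads real inputs digit by digit and, including training, decides whether $y\in\widehat C(x)$ in time $\mathrm{poly}(d)$. For infinitely many $d$, there is a distribution on $\{0,1\}^d\times[0,1]$ for which*
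$$\mathbb E\,\mathrm{vol}\big(\widehat C(X)\cap[0,1]\big)\ \ge\ \mathbb P\big(Y\in\widehat C(X)\big)-c, \tag{3}$$
*although each of the following linear systems exists, with $B\le d$.*

1. *One interval of constant length $d^{-\omega(1)}$, with marginal coverage $1-o(1)$.*
2. *One interval with conditional coverage $1$, whose length is $d^{-\omega(1)}$ with probability $1-o(1)$.*
3. *Two intervals with conditional coverage $1$, whose total length always lies in $[c,c+2]$ and is $c+o(1)$ with probability $1-o(1)$.*

Take $c=(1-\alpha)/4$. Then (1) and (3) force $\mathrm{vol}(\widehat C(X))\ge 2c$ with probability at least $c$, so the method loses to all three systems. The first has marginal in place of conditional validity. The second violates only bounded heteroscedasticity. The third violates only the condition on idle intervals.

## 3 An Efficient Conformal Method

Fix $k$ and rational constants $\kappa\ge1$, $\mu\in(0,1]$ and $0<\varepsilon<\alpha<1$. We are given a finite family $\mathcal G$ of subsets of $\mathbb R^d$ with efficient membership tests, which includes $\mathbb R^d$ itself, and a minimum group probability $\gamma\in(0,1]$. Set
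$$\beta=1-\alpha+\varepsilon,\quad \eta=\frac{\varepsilon}{40},\quad \tau=\frac{\eta^2}{8\kappa}\Big(\frac{\eta}{2k}\Big)^k,\quad \zeta=\eta\tau,\quad \xi=\frac{\eta\tau\gamma\mu}{5},\quad m=\Big\lceil\frac6\mu\Big\rceil .$$

### 3.1 Spread and Clustered Quadrature Nodes

Let $\mathcal L$ be a linear functional on univariate polynomials of degree less than $2D$. Suppose $\mathcal L(p^2)>0$ for every nonzero $p$ of degree less than $D$. Then $\mathcal L$ has a *Gauss quadrature*: there are distinct nodes $\lambda_1,\dots,\lambda_D$ and weights $w_i>0$ with $\mathcal L(p)=\sum_iw_ip(\lambda_i)$. It is the spectral measure, at the cyclic vector $1$, of the symmetric operator $J$ defined on polynomials of degree less than $D$ by $\mathcal L\big((Jp)\,q\big)=\mathcal L(tpq)$ (Golub and Welsch, 1969).

The first lemma says that spread nodes give a reweighting under which every short interval is certifiably unlikely.

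**Lemma 3.1.** *Suppose $m$ of the nodes are pairwise more than $4H$ apart. Then there are nonnegative polynomials $s$ and $q_y$, for $y\in\mathbb R$, of degree less than $2D$ such that*
$$\mathcal L(s)=1,\qquad \mathcal L(q_y)\le 3/m,\qquad q_y\ge s\ \text{ on }[y-H,y+H].$$

The second says that on clustered nodes, polynomials can replace indicators. The degree does not depend on the distances between clusters. Write $I^h$ for the closed $h$-neighborhood of $I$.

**Lemma 3.2.** *Let $0<h\le H$ and $0<\eta'\le1$. Let $Z\subset\mathbb R$ be covered by $m$ intervals of length $10H$, and let $I$ be an interval of length at most $10H$. There is an explicit polynomial $q$ of degree at most $e^{O(m)}(H/(h\eta'))^{O(1)}$ such that*
$$q\ge \mathbf 1_I\ \text{ on }\mathbb R,\qquad q\le \mathbf 1_{I^h}+\eta'\ \text{ on }Z.$$

### 3.2 Searching over Pseudo-Moments

**Templates.** A *level* is a number $v=2^{-B}(1+\eta)^i\le\kappa2^{B+1}$ with integer $i\ge0$. For a level $v$, put $h=\eta v/k$ and $H=\kappa v+2h$. A *template* is a pair $(v,r)$, where $r_1,\dots,r_k$ are nonnegative multiples of $h$ with sum at most $(1+\eta)v$. A linear system *fits $r$ at $x$* if $u_j\cdot x\le r_j$ for all $j$.

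For each template, fix a polynomial $\chi$ in $k$ variables such that, on $[-h,\kappa v+h]^k$,
$$0\le\chi\le1,\qquad \chi(t)^2\ge\tfrac12\ \text{ if all }t_j\le r_j+h,\qquad \chi(t)^2\le\zeta\ \text{ if some }t_j\ge r_j+2h. \tag{4}$$
To construct it, average $g$ i.i.d. variables with values in $\{-h,\kappa v+h\}$ and mean $t_j$. The probability that this average is at most $r_j+3h/2$ is a polynomial in $t_j$. Let $\chi$ be the product of these $k$ polynomials. Hoeffding's inequality gives (4) with $g=O((H/h)^2\log(k/\zeta))$.

Let $D$ be the degree bound of Lemma 3.2 for $\eta'=\eta/k$. Since $H/h=\kappa k/\eta+2$, the total degree we need is a constant:
$$\Delta=2\deg\chi+2D\le e^{O(1/\mu)}(k\kappa/\varepsilon)^{O(1)}.$$
Let $h_0$ be the largest power of two not exceeding $\min\{1,h2^{-B-1}/d\}$. A bar, as in $\bar x$ or $\bar y$, denotes rounding toward zero to multiples of $h_0$.

**Pseudo-moments.** Let $W=(a_1,u_1,\dots,a_k,u_k)\in\mathbb R^{2kd}$ be the unknown coefficients. Let $\Phi(W)\in\mathbb R^N$ list the nonconstant monomials in $W$ of degree at most $\Delta$, so that $N\le(2kd+1)^\Delta$. A polynomial $f(W)$ of degree at most $\Delta$ is an affine function of $\Phi(W)$. We write $f$ for this affine function too, and $c_f$ for its linear part.

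Given an ellipsoid $\mathcal E=\{\theta_0+A^{1/2}z:\|z\|_2\le1\}$ in $\mathbb R^N$, define
$$\widetilde{\mathbb E}f=f(\theta_0),\qquad \|f\|=\sqrt{c_f^\top Ac_f}.$$
A nonzero $f$ is a *cut* if $\widetilde{\mathbb E}f\le\|f\|/(N+1)$. We use the shallow-cut ellipsoid method.

**Fact 3.3** (Grötschel, Lovász and Schrijver, 1988, Theorem 3.3.9 and its proof). *Given $N$ and $b$, the method presents rational ellipsoids $\mathcal E$ to an oracle, which either accepts or returns a nonconstant rational cut. It runs in oracle-polynomial time, and the number of rounds and the bit lengths of the ellipsoids are $\mathrm{poly}(N,b)$. Let $K$ be a compact convex set of volume more than $2^{-b}$ inside the ball of radius $2^b$. As long as every cut is nonnegative on $K\cap\mathcal E$, every ellipsoid contains $K$ and the method can stop only by acceptance.*

**Three kinds of covariates.** Fix $\mathcal E$. For each $x$, define
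$$\chi_x(W)=\chi(u_1\cdot\bar x,\dots,u_k\cdot\bar x),\qquad \mathcal L_{x,j}(p)=\widetilde{\mathbb E}\big[\chi_x^2\,p(a_j\cdot\bar x)\big].$$
Call $x$ *bad* if $\widetilde{\mathbb E}\chi_x^2>1$, or if $\mathcal L_{x,j}(p^2)\le0$ for some $j$ and some nonzero $p$ of degree less than $D$. Its associated cut is $1-\chi_x^2$ or $\chi_x^2\,p(a_j\cdot\bar x)^2$, respectively. Otherwise every $\mathcal L_{x,j}$ has a Gauss quadrature, and there are two cases.

- The point $x$ is *spread* if some $\mathcal L_{x,j}$ has $m$ nodes pairwise more than $4H$ apart. Apply Lemma 3.1 to the least such index $j=j(x)$, and put
$$V_x=\chi_x^2\,s(a_j\cdot\bar x),\qquad U_{x,y}=\chi_x^2\,q_{\bar y}(a_j\cdot\bar x).$$
- Otherwise $x$ is *clustered*. By taking a maximal separated set of nodes, we can cover the nodes of each $\mathcal L_{x,j}$ by $m$ intervals of length $10H$ with rational centers. Let $q^{(j)}$ be the polynomial of Lemma 3.2 for these nodes and $I_j=[\bar y-r_j-5h,\ \bar y+2h]$. Put $V_x=\chi_x^2$. Let $U_{x,y}$ be whichever of $\chi_x^2$ and $\chi_x^2\sum_jq^{(j)}(a_j\cdot\bar x)$ has the smaller value of $\widetilde{\mathbb E}$.

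In both cases $V_x$ is a nonnegative polynomial with $0<\widetilde{\mathbb E}V_x\le1$. If $\|V_x\|>2(N+1)$, we relabel $x$ as bad, with associated cut $V_x$.

For clustered $x$, let $\nu_{x,j}$ be the quadrature measure of $\mathcal L_{x,j}$, normalized to total mass one. Define
$$\rho(x)=\widetilde{\mathbb E}\chi_x^2,\qquad \pi_x(y)=\min\Big\{1,\ \sum_{j=1}^k\nu_{x,j}\big\{\lambda:\ -4h\le y-\lambda<r_j+8h\big\}\Big\}. \tag{5}$$
For all other $x$, put $\rho(x)=0$ and $\pi_x=0$. We will make a prediction at $x$ with probability $\rho(x)$, and include $y$ in it with probability close to $\pi_x(y)$. The function $\pi_x$ is a right-continuous step function of total variation at most $2k$, and
$$\int\pi_x\le\sum_j(r_j+12h)\le(1+13\eta)v. \tag{6}$$

**Algorithm 1: Search.** The input is a template and an efficiently computable, rational-valued weight $R:\mathbb R^d\to[0,1]$. Run the ellipsoid method with
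$$b=1+\big\lceil(B+1)\Delta+\Delta N\log_2(\Delta/h_0)+N\log_2N\big\rceil.$$
In each round, draw $n_0$ fresh samples. Write $R_i,\chi_i,V_i,U_i$ for the objects attached to $(X_i,Y_i)$, and take the first applicable step.

1. If some $X_i$ is bad, return its cut.
2. If at least a $4\xi/\mu$ fraction of the $X_i$ are spread, return
$$f_1=\xi+\frac1{n_0}\sum_{i\text{ spread}}(U_i-\mu V_i).$$
3. If one of the following polynomials has $\widetilde{\mathbb E}f<0$, return it:
$$f_2=\frac1{n_0}\sum_iR_i\chi_i^2-3\tau,\qquad f_G=\xi+\frac1{n_0}\sum_{i\text{ clustered}}\mathbf 1_G(X_i)R_i\,(U_i-\beta V_i+\zeta)\quad(G\in\mathcal G).$$
4. Accept, and output the functions $(\rho,\pi)$ of (5).

Search *fails* if a returned cut is constant, or if the ellipsoid method ends without acceptance.

**Proposition 3.4.** *For a suitable $n_0=\mathrm{poly}(N,1/\xi,\log(2B|\mathcal G|/\delta'))$, Search runs in time polynomial in $N,B,n_0,|\mathcal G|$. Each of the following holds with probability at least $1-\delta'$.*

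1. *If Search accepts, then $\mathbb E[R(X)\rho(X)]\ge\tau$, and for every $G\in\mathcal G$,*
$$\mathbb E\big[\mathbf 1_G(X)R(X)\rho(X)\,(\pi_X(Y)-\beta+\eta)\big]\ge-\zeta\,\mathbb P(X\in G)-2\xi. \tag{7}$$
2. *If some $(\beta,\mu,\kappa)$-admissible $C$ has $\mathrm{len}_C(X)\le\kappa v$ almost surely and $\mathbb E[R(X)\mathbf 1\{C\text{ fits }r\text{ at }X\}]\ge8\tau$, then Search accepts.*

### 3.3 Conformalizing the Search

We first turn inclusion probabilities into a set with few intervals.

**Lemma 3.5.** *Let $\pi:\mathbb R\to[0,1]$ be a right-continuous step function with bounded support and total variation at most $2k$. One can sample a union $S$ of at most $k+4$ intervals such that $\mathrm{vol}(S)=\int\pi$ always, and $\mathbb P(y\in S)=\pi(y)$ for every $y$.*

We then build a randomized decision list that tries smaller volumes first. The weight $R(x)$ is the probability that $x$ has not yet received a set.

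**Algorithm 2: The conformal predictor.**

1. *Train.* Start with $R\equiv1$ and an empty list. Go through the templates in increasing order of level. For each template, call Search repeatedly until it fails. After every acceptance, append $(\rho,\pi)$ to the list and replace $R$ by $R(1-\rho)$. Stop early if the list has more than $1/\tau$ entries.
2. *Define $S(x)$.* Go down the list, stopping at each entry with probability $\rho(x)$. On stopping, apply Lemma 3.5 to $(1-14\eta)\pi_x$. If the list runs out, put $S(x)=\mathbb R$. Every query uses independent randomness.
3. *Calibrate.* Draw $n_1$ fresh samples. If at least $(1-\alpha)(n_1+1)$ of them satisfy $Y_i\in S(X_i)$, output $\widehat C=S$. Otherwise output $\widehat C\equiv\mathbb R$.

### 3.4 Theoretical Guarantees

Write $\mathcal D$ for the data and randomness used in training and calibration.

**Theorem 3.6.** *For suitable $n_0$ and $n_1$, Algorithm 2 uses time and samples polynomial in $d$, $B$, $|\mathcal G|$, $1/\gamma$ and $\log(1/\delta)$. The exponent of $d$ is $e^{O(1/\mu)}(k\kappa/\varepsilon)^{O(1)}$. Its output is a union of at most $k+4$ intervals, and the following hold for every $P$.*

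1. *Marginal coverage: $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$.*
2. *Group coverage: with probability at least $1-\delta$, every $G\in\mathcal G$ with $\mathbb P(X\in G)\ge\gamma$ satisfies*
$$\mathbb P\big(Y\in\widehat C(X)\mid X\in G,\mathcal D\big)\ge1-\alpha.$$
3. *Pointwise volume optimality: for every $(1-\alpha+\varepsilon,\mu,\kappa)$-admissible system $C$, with probability at least $1-\delta$,*
$$\mathbb P\big(\mathrm{vol}(\widehat C(X))\le \mathrm{len}_C(X)\mid\mathcal D\big)\ge1-\varepsilon.$$

The competitor in this theorem need not be optimal. When it is, we recover the three kinds of guarantee in the supervised theorem of Gao et al. (2025a), without their estimator.

**Corollary 3.7.** *Let $C$ be admissible as above. With probability at least $1-2\delta$, the following hold.*

1. *If $\mathrm{len}_C(X)=\mathrm{OPT}_k(F(\cdot\mid X),1-\alpha+\varepsilon)$ almost surely, then (2) holds with probability at least $1-\varepsilon$ given $\mathcal D$.*
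2. *Suppose $C$ is a highest-density region, meaning that almost surely no Borel set of volume at most $\mathrm{len}_C(X)$ has conditional probability above $1-\alpha+\varepsilon$. Then*
$$\mathbb E_X\Big|\,\mathbb P\big(Y\in\widehat C(X)\mid X,\mathcal D\big)-(1-\alpha)\Big|\le4\varepsilon.$$

Some hypothesis is unavoidable in the second part, since informative conditional coverage is impossible for general $P$ (Barber et al., 2021).

## 4 Conclusion

Conditional validity is harder to certify than marginal validity, but it is computationally easier to compete against. It survives every reweighting of the covariates, including reweightings that depend on the unknown coefficients, and this is what makes polynomial time possible.

Theorem 3.6 establishes tractability only. Its exponent is far too large for practical use, and its sets are randomized. We do not know whether the exponential dependence of the exponent on $1/\mu$ is necessary, or whether the output can itself be a linear system.

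## Appendix A: Related Work

**Comparison to Gao et al. (2025a,b,c).** Unions of $k$ intervals, slack measured in probability, and the goal (2) come from the first of these papers. Its supervised theorem allows any dependence on $x$ but needs an accurate conditional CDF. Ours restricts the competitor and does the learning itself. The other two papers give polynomial-time volume approximations against balls and ellipsoids, for high-dimensional responses without covariates.

**Comparison to direct volume minimization.** Kiyani et al. (2024) and Le Bars and Humbert (2025) prove length guarantees for optimizers of their objectives, and compute with gradient methods. Braun et al. (2026) learn conditional regions by volume minimization. We know of no polynomial-time guarantee of this kind for arbitrary distributions. Rosenfeld et al. (2018) prove hardness of empirical risk minimization over linear intervals, and Hardt and Moitra (2013) prove hardness of robust subspace recovery. Those results constrain the form of the output, which Theorem 2.3 does not.

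**Comparison to robust regression.** Conditional validity is the analogue for prediction sets of Massart noise. Diakonikolas et al. (2021) recover one noiseless linear function when each label is corrupted with probability below $1/2$. Chen et al. (2021) allow observation noise and arbitrary covariates, again for one linear function and corruption below $1/2$. List-decodable regression handles a minority of inliers under certifiable anti-concentration of the covariates (Karmalkar et al., 2019; Raghavendra and Yau, 2020; Bakshi et al., 2024). These works do not give volume guarantees with factor one.

**Other related work and borrowed ideas.** Group-conditional coverage is studied by Jung et al. (2023) and Gibbs et al. (2025). Ohn (2026) gives a minimax theory of conformal highest-density sets.

Moment relaxations and polynomial reweighting are standard (Lasserre, 2001; Barak et al., 2017). Building a decision list by removing one certified region at a time follows Diakonikolas et al. (2019). Normalizing samples inside a separation oracle appears in Diakonikolas et al. (2021). The proof of Lemma 3.1 uses the familiar low-rank approximation of the Cauchy kernel away from its pole. Lemma 3.5 is dependent rounding (Beck and Fiala, 1981; Gandhi et al., 2006).

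Theorem 2.3 uses ciphertexts as examples (Kearns and Valiant, 1994) and interpolation on typical Hamming weights (Alman and Williams, 2015). Polynomial feature maps were combined with subexponential LWE by Diakonikolas et al. (2022) and Tiegel (2023).

## Appendix B: Proofs

### B.1 Proof of Theorem 2.3

Conditioning the noise on $|e|<Q/4$ changes each pair by $e^{-\Omega(M^4)}$ in total variation. We use fewer than $2^M$ pairs, so we may assume this bound holds.

**The distribution.** Put $w=\ell^3\sqrt{M\ell}$ and $g=\lceil\ell(2w+1)\rceil$. Draw $Y$ uniformly from $[0,1]$, with binary digits $z_1,z_2,\dots$. Take $M$ fresh pairs $(\mathbf a_i,b_i)$, and write the ciphertexts $(\mathbf a_i,\ b_i+z_iQ/2\bmod Q)$ in binary. Let $X$ list all products of at most $g$ distinct bits, starting with the empty product.

Linear functions of $X$ are then the polynomials of degree at most $g$ in the bits. We have $d=2^{M^{1/2+o(1)}}$, so $2^{-M}=d^{-\omega(1)}$. Each secret $\mathbf s$ defines one distribution of $(X,Y)$.

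**The lower bound.** Given challenge pairs, build training data and a test pair in this way, generating digits only when they are read. Draw an independent uniform $Y'\in[0,1]$. With equal probability, output either $\mathbf 1\{Y\in\widehat C(X)\}$ or $\mathbf 1\{Y'\notin\widehat C(X)\}$. This test outputs $1$ with probability
$$\tfrac12+\tfrac12\Big(\mathbb P\big(Y\in\widehat C(X)\big)-\mathbb E\,\mathrm{vol}\big(\widehat C(X)\cap[0,1]\big)\Big).$$
For uniform pairs, $Y$ is independent of $X$, so the probability is $1/2$. The test runs in time $2^{M^{1/2+o(1)}}$. By Assumption 2.2, for all large $M$ some secret satisfies (3). Fix that secret.

**A decoding polynomial.** For $\mathbf a=(a^{(1)},\dots,a^{(M)})$,
$$\langle\mathbf a,\mathbf s\rangle\equiv\sum_{l=1}^M\sum_{t=0}^{\ell-1}\mathrm{bit}_t(a^{(l)})\,(2^ts_l\bmod Q)=\sum_{j=0}^{\ell-1}2^jT_j\pmod Q.$$
Here $T_j$ sums those bits whose multiplier $2^ts_l\bmod Q$ has $j$th binary digit one. So each ciphertext has $\ell$ *counts*, each a sum of at most $M\ell$ independent fair bits. By Hoeffding's inequality, with probability $1-o(1)$ all $M\ell$ counts satisfy
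$$|T-\mathbb ET|\le\ell\sqrt{M\ell}. \tag{8}$$

Call a count *in range* if $|T-\mathbb ET|\le w$. Since $|e|<Q/4$, the digit $z_i$ is a function of the $\ell$ counts and the last $\ell$ bits of ciphertext $i$. Apply Lagrange interpolation in each of these $2\ell$ variables, using the integers in range as nodes for the counts. This gives a polynomial $\hat z_i$ of degree at most $g$ in the bits, equal to $z_i$ whenever the counts of ciphertext $i$ are in range.

Put $f_j=\sum_{i\le j}2^{-i}\hat z_i$. Then $Y\in[f_j,f_j+2^{-j}]$ whenever the counts of the first $j$ ciphertexts are in range.

**The three systems.** The first is $[f_M,f_M+2^{-M}]$.

For the second, let
$$\psi=\sum_T\ \prod_{t\in\mathbb Z,\ |t-\mathbb ET|\le w}(T-t)^2,$$
where the sum is over all counts. It vanishes when all counts are in range and is at least $1$ otherwise. With $\Gamma=1+\max|f_M|$, take $[f_M-\Gamma\psi,\ f_M+2^{-M}+\Gamma\psi]$. This contains $[0,1]$ whenever $\psi\ne0$.

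For the third, choose an odd $g'\in[2M\ell/w,\,3M\ell/w]$. The function $\phi(t)=\sin(g'\arcsin t)/(g't)$ is a polynomial of degree $g'-1$. On $[-1,1]$ it satisfies $|\phi(t)|\le\min\{1,1/|g't|\}$, and $\phi(t)\ge1-(g't)^2$ when $|g't|\le1$. Let
$$\psi'=1-\prod_T\phi\Big(\frac{T-\mathbb ET}{M\ell}\Big)^2,$$
where the product is over the $\ell^2$ counts of the first $\ell$ ciphertexts. Its degree is at most $2\ell^2g'\le g$, and $0\le\psi'\le1$. It is at least $3/4$ if one of these counts is out of range, and at most $18/\ell^2$ under (8). Take $[f_\ell,f_\ell+c]\cup[0,2\psi']$, with $M$ large enough that $2^{-\ell}\le c$.

All these polynomials are bounded by $2^{\mathrm{poly}(M)}$ on the Boolean cube. By Möbius inversion, so are their multilinear coefficients. Hence we can take $B=\mathrm{poly}(M)\le d$. ∎

### B.2 Proofs of Theorem 3.6 and Corollary 3.7

Each level has at most $(2k/\eta)^k$ templates, and there are $O((B+\log\kappa)/\eta)$ levels. There is at most one failed call per template, and there are at most $1/\tau+1$ accepted calls. This gives the running time.

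Choose $\delta'$ so that, with probability at least $1-\delta/2$, both parts of Proposition 3.4 hold in every call. We call this the *good event*. On it, every acceptance lowers $\mathbb ER(X)$ by at least $\tau$. So the list has at most $1/\tau$ entries, and training does not stop early.

*Marginal coverage.* Given the training stage, the indicators of $Y_i\notin S(X_i)$ for the calibration points and the test point are exchangeable. If $Y\notin\widehat C(X)$, then the test indicator is $1$, and at most $\alpha(n_1+1)$ of the $n_1+1$ indicators are $1$. This has probability at most $\alpha$.

*Group coverage.* Work on the good event, given the training stage. Let $R_t$ be the weight just before entry $(\rho_t,\pi_t)$ was added, and let $R_{\rm end}$ be the final weight. Then $\sum_tR_t\rho_t+R_{\rm end}=1$. Write $p=\mathbb P(X\in G)\ge\gamma$. By Lemma 3.5 and (7),
$$\begin{aligned}
\mathbb P\big(Y\in S(X),\,X\in G\big)&=\sum_t\mathbb E\big[\mathbf 1_GR_t\rho_t\,(1-14\eta)\pi_{t,X}(Y)\big]+\mathbb E[\mathbf 1_GR_{\rm end}]\\
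&\ge(\beta-15\eta)p-\frac{\zeta p+2\xi}{\tau}\\
&\ge(\beta-17\eta)p\ \ge\ \Big(1-\alpha+\frac\varepsilon2\Big)p .
\end{aligned}$$
The claim follows because $\widehat C\supseteq S$.

Now take $G=\mathbb R^d$. For a suitable $n_1=O(\varepsilon^{-2}\log(2/\delta))$, Hoeffding's inequality shows that calibration returns $\widehat C=S$ except with probability $\delta/2$.

*Pointwise volume optimality.* Work on the good event, with $\widehat C=S$. Let $v(x)$ be the smallest level that is at least $\mathrm{len}_C(x)$. Round each $u_j\cdot x$ up to a multiple of the corresponding $h$. This gives a template $(v(x),r(x))$ such that $C$ fits $r(x)$ at $x$.

If the list stops at an entry of level at most $v(x)$, then by (6),
$$\mathrm{vol}(S(x))\le(1-14\eta)(1+13\eta)\,v(x)\le\frac{v(x)}{1+\eta}\le\mathrm{len}_C(x).$$
Let $R_{v,r}$ be the weight in the failed call for template $(v,r)$. It is the probability of passing all entries added up to that call. Therefore
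$$\mathbb P\big(\mathrm{vol}(S(X))>\mathrm{len}_C(X)\big)\le\sum_{(v,r):\ v_0\le v\le(1+\eta)\kappa v_0}\mathbb E\big[R_{v,r}(X)\,\mathbf 1\{C\text{ fits }r\text{ at }X\}\big].$$
At each of these levels, $\mathrm{len}_C(X)\le\kappa v_0\le\kappa v$ almost surely. Since the call failed, Proposition 3.4(2) shows that each term is below $8\tau$. There are at most $2+(\kappa-1)/\eta\le\kappa/\eta$ such levels. So the sum is at most $8\tau(\kappa/\eta)(2k/\eta)^k=\eta\le\varepsilon$. ∎

*Proof of Corollary 3.7.* The first part restates Theorem 3.6(3). For the second, let $e(X)=\mathbb P(Y\in\widehat C(X)\mid X,\mathcal D)-(1-\alpha)$. The hypothesis gives
$$e(X)\le\varepsilon+\mathbb P\big(\mathrm{vol}(\widehat C(X))>\mathrm{len}_C(X)\mid X,\mathcal D\big),$$
so the positive part satisfies $\mathbb E_Xe_+\le2\varepsilon$. Group coverage for $G=\mathbb R^d$ gives $\mathbb E_Xe\ge0$. Hence $\mathbb E_X|e|\le2\,\mathbb E_Xe_+\le4\varepsilon$. ∎

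### B.3 Proof of Proposition 3.4

**Implementation.** Steps 1 and 3 return cuts by definition. In step 2, Lemma 3.1 gives $\widetilde{\mathbb E}(U_i-\mu V_i)\le3/m-\mu\le-\mu/2$ for each spread point. Hence $\widetilde{\mathbb E}f_1\le-\xi$, and $f_1$ is a cut.

All numbers attached to a single pair $(\bar x,\bar y)$ are algebraic, of bounded degree and polynomial bit length. They can be compared exactly and approximated in polynomial time (Basu et al., 2006). The values $\rho(x)$ are rational.

All cuts can be taken rational, except $f_1$ and the $V_x$ built from Lemma 3.1. These two satisfy the cut inequality with slack at least $\xi$. We add $\xi/2$ to such a cut and round its coefficients to polynomially many bits. The result is a rational cut that dominates the original on the ball of radius $2^b$. So it suffices to analyze the unrounded cuts.

In what follows we condition on the past of a round. Then $\mathcal E$, $R$, $\rho$, $\pi$ and the classification of covariates are fixed, and the batch is independent of them. We choose $n_0$ so that all the Hoeffding bounds below hold in all $\mathrm{poly}(N,b)$ rounds with probability at least $1-\delta'$.

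**Part 1.** Let $x$ be clustered. If $\lambda\in I_j^h$, then $-4h\le y-\lambda\le r_j+7h$, because $|y-\bar y|\le h$. Exactness of the quadrature and Lemma 3.2 give
$$\mathcal L_{x,j}(q^{(j)})\le\rho(x)\big(\nu_{x,j}(I_j^h)+\eta/k\big).$$
Summing over $j$, and using also $\widetilde{\mathbb E}U_{x,y}\le\rho(x)$, we get
$$\widetilde{\mathbb E}U_{x,y}\le\rho(x)\big(\pi_x(y)+\eta\big). \tag{9}$$

Suppose the round accepts. Then no sample is bad, fewer than a $4\xi/\mu$ fraction are spread, and $\widetilde{\mathbb E}f_2\ge0$. Since $\widetilde{\mathbb E}\chi_i^2\le1$ at the spread points,
$$\frac1{n_0}\sum_iR_i\,\rho(X_i)\ge3\tau-\frac{4\xi}\mu.$$
Similarly, $\widetilde{\mathbb E}f_G\ge0$ and (9) give
$$\frac1{n_0}\sum_i\mathbf 1_G(X_i)R_i\Big[\rho(X_i)\big(\pi_{X_i}(Y_i)+\eta-\beta\big)+\zeta\Big]\ge-\xi.$$
These are averages of bounded i.i.d. variables, so each is within $\xi$ of its mean. This gives (7), and $\mathbb E[R\rho]\ge3\tau-5\xi/\mu\ge\tau$.

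**Part 2.** Let $W^*$ be the coefficients of $C$. Put $\mathcal W=W^*+[0,h_0]^{2kd}$, and let $K$ be the convex hull of $\Phi(\mathcal W)$. An inequality between polynomials of degree at most $\Delta$ that holds on $\mathcal W$ also holds on $K$. By the choice of $h_0$, every $W\in\mathcal W$ satisfies
$$|a_j\cdot\bar X-a_j^*\cdot X|\le h,\qquad|u_j\cdot\bar X-u_j^*\cdot X|\le h,\qquad|\bar Y-Y|\le h. \tag{10}$$

*The size of $K$.* The set $K$ lies in the ball of radius $\sqrt N2^{(B+1)\Delta}\le2^b$.

Translating $W$ acts on $\Phi(W)$ by an affine map whose linear part is triangular with unit diagonal. So the volume of $K$ does not depend on $W^*$, and we compute it for $W^*=0$. Consider the $N+1$ points $\mathbf e\in\mathbb Z_{\ge0}^{2kd}$ with coordinate sum at most $\Delta$. The polynomials $\prod_l\binom{W_l}{e_l}$ form a basis of the polynomials of degree at most $\Delta$. Their evaluation matrix at these points is triangular with unit diagonal. Hence the points $\Phi(\mathbf e)$ span a nondegenerate lattice simplex, whose volume is at least $1/N!$.

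The points $h_0\mathbf e/\Delta$ lie in $\mathcal W$. Therefore $K$ has volume at least $(h_0/\Delta)^{\Delta N}/N!>2^{-b}$.

By Fact 3.3, it remains to show that every returned cut is nonnegative on $K\cap\mathcal E$. This also rules out constant cuts, which are negative.

*Cuts from bad points.* By (10), almost surely $u_j\cdot\bar X_i\in[-h,\kappa v+h]$ on $\mathcal W$. So (4) applies, and $1-\chi_i^2\ge0$. The other cuts of this kind are nonnegative polynomials.

*The cut $f_2$.* If $C$ fits $r$ at $X_i$, then $\chi_i^2\ge1/2$ on $\mathcal W$, by (4) and (10). The empirical mean of $R\,\mathbf 1\{C\text{ fits }r\}$ is at least $8\tau-\xi\ge6\tau$. So $f_2\ge0$.

*A uniform concentration bound.* Let $Z_i\in\{0,1\}$ be a fixed function of $(X_i,Y_i)$. Let $\omega_i\in[0,1]$ be a fixed function of $X_i$ that vanishes at bad points. We claim that, with the required probability,
$$\Big|\frac1{n_0}\sum_i\omega_i\,V_i(\theta)\big(Z_i-\mathbb E[Z_i\mid X_i]\big)\Big|\le\xi\qquad\text{for all }\theta\in\mathcal E. \tag{11}$$
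For $\theta=\theta_0+A^{1/2}z$, the value $V_i(\theta)$ is the inner product of $(1,z)$ with $(\widetilde{\mathbb E}V_i,\ A^{1/2}c_{V_i})$. The latter vector depends only on $X_i$, and its entries are bounded by $2(N+1)$. So the average in (11) is the inner product of $(1,z)$ with an average of bounded, centered i.i.d. vectors. Hoeffding's inequality bounds each of its $N+1$ coordinates by $\xi/(N+1)$. This proves (11), which we use $|\mathcal G|+1$ times per round.

*The cut $f_1$.* For spread $X_i$, let $Z_i$ indicate that $Y_i$ lies in interval $j=j(X_i)$ of $C(X_i)$. Then $\mathbb E[Z_i\mid X_i]\ge\mu$. If $Z_i=1$, then (10) gives $|\bar Y_i-a_j\cdot\bar X_i|\le H$ on $\mathcal W$. By Lemma 3.1, $U_i\ge Z_iV_i$. Since $V_i\ge0$ on $K$, (11) gives
$$f_1\ge\xi+\frac1{n_0}\sum_{i\text{ spread}}V_i\big(Z_i-\mathbb E[Z_i\mid X_i]\big)\ge0\qquad\text{on }K\cap\mathcal E.$$

*The cuts $f_G$.* For clustered $X_i$, let $Z_i=\mathbf 1\{Y_i\in C(X_i)\}$, so that $\mathbb E[Z_i\mid X_i]\ge\beta$. We check that $U_i+\zeta\ge Z_iV_i$ at every $W\in\mathcal W$. This is clear if $Z_i=0$ or $U_i=\chi_i^2$. It follows from (4) if $u_j\cdot\bar X_i\ge r_j+2h$ for some $j$.

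In the remaining case, $Y_i$ lies in some interval $j$ of $C(X_i)$, and by (10) this interval has length at most $r_j+3h$. Using (10) again,
$$-2h\le\bar Y_i-a_j\cdot\bar X_i\le r_j+5h.$$
So $a_j\cdot\bar X_i\in I_j$, and Lemma 3.2 gives $U_i\ge\chi_i^2=V_i$.

Consequently $U_i-\beta V_i+\zeta\ge V_i(Z_i-\mathbb E[Z_i\mid X_i])$ on $K$. Apply (11) with $\omega_i=\mathbf 1_G(X_i)R_i\mathbf 1\{X_i\text{ clustered}\}$ to get $f_G\ge0$ on $K\cap\mathcal E$. ∎

### B.4 Proofs of Lemma 3.1, Lemma 3.2 and Lemma 3.5

*Proof of Lemma 3.1.* Number the separated nodes $\lambda_1,\dots,\lambda_m$, and let $\Omega(t)=\prod_{i=1}^D(t-\lambda_i)$. For $i\le m$, put $\varphi_i(t)=c_i\Omega(t)/(t-\lambda_i)$, with $c_i$ chosen so that $\mathcal L(\varphi_i^2)=1$. The product of two different $\varphi_i$ vanishes at every node, so the $\varphi_i$ are orthonormal for $\mathcal L$. Let $\varphi=(\varphi_1,\dots,\varphi_m)$ and $s=\|\varphi\|_2^2/m$.

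Given $y$, let $\lambda_{i_0}$ be the separated node nearest to $y$. All the others are more than $2H$ from $y$. Define $z\in\mathbb R^m$ by $z_{i_0}=0$ and $z_i=c_i/(y-\lambda_i)$ for $i\ne i_0$. For $i\ne i_0$ and $|t-y|\le H$,
$$|\varphi_i(t)-\Omega(t)z_i|=|\varphi_i(t)|\,\frac{|y-t|}{|y-\lambda_i|}\le\frac12|\varphi_i(t)|.$$
Let $\Pi$ be the orthogonal projection onto the span of $z$ and the coordinate vector $e_{i_0}$. The display shows that $\varphi(t)$ is within $\frac12\|\varphi(t)\|_2$ of this span. Hence $\|\Pi\varphi(t)\|_2^2\ge\frac34\|\varphi(t)\|_2^2$.

Take $q_y=\frac4{3m}\|\Pi\varphi\|_2^2$. Then $q_y\ge s$ on $[y-H,y+H]$, and orthonormality gives $\mathcal L(q_y)=\frac4{3m}\operatorname{tr}\Pi\le\frac3m$. ∎

*Proof of Lemma 3.2.* Translate, and take $5H$ as the unit of length. Then $I\subseteq[-1,1]$, the covering intervals have radius $1$, and $h$ becomes $h'=h/(5H)$. Put $\sigma=\eta'/8$. Let $L\ge25$ be the least integer such that
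$$g=\lceil32L^2h'^{-2}\ln(2/\sigma)\rceil\quad\text{satisfies}\quad17^mg\le\sigma L^4.$$
Both $L$ and $g$ are at most $e^{O(m)}(H/(h\eta'))^{O(1)}$.

For $|t|\le2L$, average $g$ i.i.d. variables with values $\pm2L$ and mean $t$. Let $p_0(t)$ be the probability that the average lies in $I^{h'/2}$. This is a polynomial of degree at most $g$. By Hoeffding's inequality, $p_0\ge1-\sigma$ on $I$, and $p_0\le\sigma$ on $[-2L,2L]\setminus I^{h'}$. Its binomial expansion gives $|p_0(t)|\le\max\{1,|t|/(2L)\}^g$ for all real $t$.

Let $L<z_1\le\dots\le z_{m'}$ be the absolute values of those centers of covering intervals that lie outside $[-L,L]$. Put $g_l=17^lg$ and
$$p(t)=p_0(t)\prod_{l=1}^{m'}\Big(1-\frac{t^4}{z_l^4}\Big)^{4g_{l-1}}.$$
The product of $p_0$ and the first $l$ factors has degree at most $g_l$. We bound $p$ in three regions.

- On $I$, the product over $l$ is at least $1-17^mg/L^4\ge1-\sigma$. So $p\ge(1-\sigma)^2$.
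- On a covering interval centered in $[-L,L]$, we have $t^4/z_l^4\le(26/25)^4\le2$ for every $l$. So $|p|\le p_0$.
- On the covering interval that corresponds to $z_l$, each later factor has absolute value at most $1$, for the same reason. Since $|t|/L\le z_l$, the product of $p_0$ and the earlier factors has absolute value at most $z_l^{g_{l-1}}$. Also $|1-t^4/z_l^4|\le5/z_l\le z_l^{-1/2}$, so the $l$th factor is at most $z_l^{-2g_{l-1}}$. Hence $|p|\le25^{-g}\le\sigma$.

Take $q=p^2/(1-\sigma)^4$. Since $(1-\sigma)^{-4}\le1+\eta'$, it has the required properties. ∎

*Proof of Lemma 3.5.* Call a maximal interval on which $\pi$ is constant a *piece*. Call it *fractional* if its value lies in $(0,1)$.

Suppose there are at least three fractional pieces, and select three. As long as no jump changes sign, the integral and the total variation are affine functions of their three values. So some line through the current values keeps both constant. In each direction along this line, consider the first point at which a value reaches $0$, $1$ or the value of an adjacent piece. Move to one of these two points at random, with probabilities that make the expected change zero.

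This step reduces the number of fractional pieces. It preserves the integral, the total variation, and the expected value at every $y$. Repeat it until at most two fractional pieces remain.

Let $S$ contain all pieces of value $1$. View each fractional piece as a circle, and add to $S$ a uniformly rotated half-open arc whose relative length is the value of the piece. Then $S$ has the required volume and inclusion probabilities.

It remains to count intervals. For the final step function, the number of components of $\{\pi>u\}$, averaged over $u\in(0,1)$, is half the total variation. So for some $u$ it is at most $k$. The set $S$ agrees with $\{\pi>u\}$ outside the fractional pieces. Each fractional piece adds at most four boundary points, namely its own ends and the ends of its arc. Hence $S$ has at most $k+4$ components. ∎
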